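\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax U-Calibration and Calibeating for Tsallis Losses:\\ An Absolute Discounting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax regret of forecasting $T$ outcomes from $d$ classes under $\alpha$-Tsallis loss, up to universal constants, for all $d,T\ge2$ and $\alpha\in[1,2]$. One deterministic forecaster attains all of these rates without knowing $\alpha$ or $T$. It also attains the exact leading term $\frac\alpha2(d-1)d^{1-\alpha}\log(T/d)$, both for fixed $d$ and, when $\alpha<2$ is fixed, for any $d=o(T)$. This improves the $O(d+d^{2-\alpha}\log T)$ bound of Fichtl, Guzm\'an, and Mehta and settles their conjecture in a sharper form. The analysis covers an infinite-dimensional class of separable proper losses and adapts to the number of classes that occur. A randomized version keeps the optimal Tsallis rates and has $O(\sqrt{dT})$ regret for every bounded proper loss. For binned calibeating in fixed dimension, we improve the error $O(T^{d/(d+1)}\log T)$ to $O(T^{1-1/d}\log^{1/d}T)$ and prove a matching lower bound.
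\end{abstract}

\section{Introduction}

Suppose that outcomes $y_1,\dots,y_T\in[d]$ arrive one at a time and that a forecaster publishes a probability distribution before each one. Different users score the forecasts with different proper losses, and each wants low regret against the best fixed forecast. Serving them all at once is the problem of \emph{U-calibration} \citep{kleinberg}. A solution also yields a procedure for \emph{calibeating} \citep{fh23}, where the aim is to improve on an external forecaster by the amount of its calibration score.

The two most common losses, log loss and squared loss, are the endpoints $\alpha\to1$ and $\alpha=2$ of the family of unscaled Tsallis losses
\[
\ell_\alpha(p,y)=\frac{1-\alpha p_y^{\alpha-1}}{\alpha-1}+\sum_{j=1}^d p_j^\alpha .
\]
\citet[Theorem 2]{fgm} proved that add-one smoothing has regret
\begin{equation}\label{eq:old}
O(d+d^{2-\alpha}\log T)
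\end{equation}
for all $\alpha\in[1,2]$ simultaneously. They conjectured that the optimal rate is $d^{2-\alpha}\log T$, and they asked for a lower bound. The gap matters: for fixed $\alpha>1$, the additive $d$ dominates \eqref{eq:old} until $T$ is exponential in $d^{\alpha-1}$.

We show that, with $m=\min\{d,T\}$, the minimax regret is within universal constants of
\begin{equation}\label{eq:rate}
m^{2-\alpha}\log\frac Tm+\sum_{k=1}^m k^{1-\alpha}+m\,\frac{m^{1-\alpha}-d^{1-\alpha}}{\alpha-1}.
\end{equation}
Here and below, expressions at $\alpha=1$ are limits. The rate \eqref{eq:rate} is always $O(d^{2-\alpha}\log T)$, and it has exactly that order when $T\ge d^{1+\Omega(1)}$. At shorter horizons it can be smaller. For example, when $\alpha=3/2$ and $T=d$, the bound \eqref{eq:old} is of order $d$, the conjectured rate is $\sqrt d\log d$, and the true rate is $\sqrt d$.

The contributions are as follows.
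\begin{itemize}
\item A deterministic forecaster that attains \eqref{eq:rate} for every $\alpha$ and $T$, with a matching lower bound (Theorem~\ref{thm:main}). It is also rate-optimal on sequences with at most $s$ distinct outcomes, for every $s\ge2$.
\item The exact leading constant of the minimax regret, attained by the same forecaster, for Tsallis losses and for a much larger class (Theorem~\ref{thm:general}).
\item A proof that a change of algorithm is needed. Add-one smoothing does suffer the additive $d$, and no choice of its learning rate attains \eqref{eq:rate} (Proposition~\ref{prop:ftrl}).
\item A randomized forecaster that attains \eqref{eq:rate} together with $O(\sqrt{dT})$ regret for all bounded proper losses (Theorem~\ref{thm:random}).
\item Optimal calibeating rates for finitely many forecast values and for binned forecasts (Theorem~\ref{thm:calibeat}).
\end{itemize}

Sections~\ref{sec:setup} and~\ref{sec:related} give the setting and earlier work. Section~\ref{sec:framework} defines the forecaster and decomposes its regret. The regret bounds are in Section~\ref{sec:regret} and the calibeating results in Section~\ref{sec:calibeat}. Section~\ref{sec:stability} proves the lemma responsible for the sharp constant, and Section~\ref{sec:discussion} lists open questions. The appendices contain the remaining proofs.

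\section{Problem Setup}\label{sec:setup}

Throughout, $d\ge2$ and logarithms are natural. Constants hidden in $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise.

\paragraph{Regret.}
Let $c_{j,t}$ count the occurrences of $j$ in the first $t$ rounds. Write $\bar p_t=c_t/t$, $A_t=\{j:c_{j,t}>0\}$ and $S_t=|A_t|$. For a proper loss $\ell$, the best fixed forecast is $\bar p_T$, so forecasts $p_t\in\Delta_d$ have regret
\[
\Reg_T=\sum_{t=1}^T\bigl(\ell(p_t,y_t)-\ell(\bar p_T,y_t)\bigr).
\]
For an integer $2\le s\le\min\{d,T\}$, define
\[
V(T,s)=\inf_{\text{forecasters}}\ \max_{y_1,\dots,y_T:\ S_T\le s}\E\,\Reg_T .
\]
The forecasters in the infimum may randomize and may know $\ell$, $T$ and $s$. The unrestricted minimax regret is $V(T,\min\{d,T\})$.

\paragraph{Admissible losses.}
Let $g:(0,1]\to(0,\infty)$ be continuous, nondecreasing and concave. Let $\phi$ be the continuous function on $[0,1]$ with $\phi''(x)=g(x)/x$ and $\phi(0)=\phi(1)=0$. Put
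\[
h(x)=\int_0^x g(u)\,du=x\phi'(x)-\phi(x),\qquad \psi(p)=\sum_{j=1}^d\phi(p_j).
\]
We write $D_\phi$ and $D_\psi$ for the Bregman divergences, and call
\begin{equation}\label{eq:loss}
\ell(p,y)=D_\psi(\e_y,p)=-\phi'(p_y)+\sum_{j=1}^d h(p_j)
\end{equation}
an \emph{admissible loss}. Boundary values are limits, and $\phi'(0)$ may be $-\infty$. The loss is nonnegative. It is proper because
\begin{equation}\label{eq:proper}
\E_{Y\sim q}\,\ell(p,Y)=-\psi(q)+D_\psi(q,p).
\end{equation}
The choice $g(x)=\alpha x^{\alpha-1}$ gives $\ell_\alpha$. Other examples come from $g(x)=x\log(e/x)$, from $g(x)=\min\{x,c\}$ with $c>0$, and from positive combinations.

\paragraph{Complexity parameters.}
For integers $s\ge1$, let
\[
\lambda(s)=\phi''(1/s)=s\,g(1/s),\qquad \kappa(s)=(s-1)g(1/s),\qquad \Lambda(s)=\sum_{k=1}^s g(1/k).
\]
For $s\le d$, let $I(s)=s\bigl(\phi'(1/s)-\phi'(1/d)\bigr)$. This will be the cost of identifying which outcomes occur. Our rate is
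\[
\rho(T,s)=\lambda(s)\log(T/s)+\Lambda(s)+I(s).
\]
For $\ell_\alpha$, the quantity $\rho(T,s)$ is $\alpha$ times \eqref{eq:rate} with $s$ in place of $m$.

We record some elementary facts. Since $g$ is concave and positive, $\phi''$ is nonincreasing. Hence $\phi'$ is concave and $\lambda$ is nondecreasing. Since $g$ is nondecreasing, $h$ is convex and $0\le h(x)\le xg(x)$. These monotonicity properties give
\begin{equation}\label{eq:compare}
g(1)\le\lambda(s)\le\Lambda(s)\le(1+\log s)\lambda(s),\qquad I(s)\le\lambda(d).
\end{equation}
Finally,
\begin{equation}\label{eq:increments}
\phi'\Bigl(\frac1k\Bigr)-\phi'\Bigl(\frac1{k+1}\Bigr)\le\frac{g(1/k)}k,
\qquad
\sum_{k=1}^s\bigl(\phi'(1/k)-\phi'(1/s)\bigr)\le\Lambda(s).
\end{equation}
The first inequality follows by integrating $g(x)/x$. The second follows because the $k$th increment appears $k$ times in the sum.

\section{Background and Related work}\label{sec:related}

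\paragraph{Log loss and squared loss.}
The minimax regret is known at the two endpoints of the Tsallis family. For log loss, see \citet{xb} for fixed $d$, and \citet{os} and \citet{sw} for large alphabets. For squared loss, see \citet{koolen}. What is new here is the range $1<\alpha<2$ and the attainment of all the rates by one forecaster. Our main lower bound draws outcomes from an urn. This way of proving logarithmic lower bounds is classical for squared loss \citep{tw,vovk,abernethy}. We need estimates that are uniform in the loss and the dimension.

\paragraph{U-calibration.}
\citet{luo} obtained the optimal $O(\sqrt{dT})$ expected regret for bounded proper losses, and $O(d^2\log T)$ for scaled Tsallis losses. The closest work to ours is that of \citet{fgm}. We use their Bregman viewpoint and their reduction from calibeating to regret.

Three later papers study simultaneous optimality. \citet{flms1} combine $\widetilde O(d^{5/4}\sqrt T)$ regret for bounded losses with logarithmic regret for smooth ones. \citet{dew} samples the forecast from $\mathrm{Dir}(c_t)$ and obtains $O(\sqrt{S_TT})$ and dimension-free logarithmic regret for these two classes. That forecaster gives unseen outcomes probability zero, so its log loss can be infinite. \citet{flms2} sample from $\mathrm{Dir}(c_t+\one)$ and come within a factor $O(d\log T)$ of minimax for every proper loss when $T\ge d$. Their specialized bounds give $O(d\log T)$ for $\ell_\alpha$ and $O(d+\log T)$ for squared loss. As explained after Proposition~\ref{prop:ftrl}, their forecaster cannot avoid an additive $d$ for any $\alpha$.

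\paragraph{Absolute discounting.}
Subtracting a constant from each positive count and redistributing the mass is due to \citet{ney}. \citet{falahatgar} analyze its Kullback--Leibler risk on independent samples. For individual sequences under log loss, \citet{hutter} obtains support-adaptive bounds by giving unseen outcomes a total pseudocount of order $S_t/\log(t/S_t)$. Our forecaster combines absolute discounting with a logarithmic damping of this kind.

\paragraph{Calibeating.}
\citet{fh23} introduced calibeating, and \citet{fh26} treat all Lipschitz proper losses simultaneously. \citet{chen} show that calibeating is minimax-equivalent to regret minimization. We use their argument of giving each forecast value its own block of rounds to transfer our lower bounds.

\section{Analysis framework}\label{sec:framework}

\subsection{U-Calibration via absolute discounting}

Log loss requires a forecaster to reserve probability for unseen outcomes. Additive smoothing takes this probability mostly from frequent outcomes, which is expensive under squared loss. We instead take the same small amount from each outcome seen so far.

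For $u\ge1$, let $\gamma(u)=\frac12(1+\log u)^{-2}$. The \emph{discounting forecaster} starts with $p_1=\one/d$ and then plays
\begin{equation}\label{eq:alg}
p_{j,t+1}=\frac{c_{j,t}-\delta_t\one\{j\in A_t\}+\delta_tS_t/d}{t},\qquad \delta_t=\gamma(t/S_t).
\end{equation}
The coordinates are positive and sum to one, and a round takes $O(d)$ time. Since $\delta_t\le1/2$,
\begin{equation}\label{eq:sandwich}
\bar p_{j,t}/2\le\bar p_{j,t}-\delta_t/t\le p_{j,t+1}\le\bar p_{j,t}\qquad(j\in A_t).
\end{equation}

\subsection{Regret decomposition}

Let $\tau_k\ge k$ be the round in which the $k$th distinct outcome first appears. Let $\mathcal O=\{1\le t<T:y_{t+1}\in A_t\}$ be the set of times followed by an old outcome. For $t\in\mathcal O$, write $n_t=c_{y_{t+1},t}$.

\begin{proposition}\label{prop:decomp}
For every admissible loss, $\Reg_T=\mathrm{Stab}+\mathrm{Smooth}+\mathrm{Disc}$, where the stability, smoothing and discovery terms are
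\begin{align*}
\mathrm{Stab}&=\sum_{t=1}^{T-1}\sum_{j\in A_t}(t+1)D_\phi(\bar p_{j,t+1},\bar p_{j,t}),\\
\mathrm{Smooth}&=\sum_{t=1}^{T-1}\sum_{j=1}^d\bigl(h(p_{j,t+1})-h(\bar p_{j,t})\bigr)
+\sum_{t\in\mathcal O}\bigl(\phi'(n_t/t)-\phi'(p_{y_{t+1},t+1})\bigr),\\
\mathrm{Disc}&=\ell(p_1,y_1)+\sum_{k=2}^{S_T}\bigl(\tau_k\phi(1/\tau_k)-\phi'(p_{y_{\tau_k},\tau_k})\bigr).
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{eq:proper}, the best cumulative loss is $-T\psi(\bar p_T)$. As $\psi(\bar p_1)=0$,
\[
\Reg_T=\ell(p_1,y_1)+\sum_{t=1}^{T-1}\bigl[\ell(p_{t+1},y_{t+1})+(t+1)\psi(\bar p_{t+1})-t\psi(\bar p_t)\bigr].
\]
Fix $t$ and $j$, and write $p=p_{j,t+1}$, $x=\bar p_{j,t}$, $x'=\bar p_{j,t+1}$ and $b=\one\{y_{t+1}=j\}$. Coordinate $j$ contributes $h(p)-b\phi'(p)+(t+1)\phi(x')-t\phi(x)$ to the bracket. If $j\in A_t$, the identity $b-x=(t+1)(x'-x)$ turns this into
\[
(t+1)D_\phi(x',x)+h(p)-h(x)+b\bigl(\phi'(x)-\phi'(p)\bigr).
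\]
If $j\notin A_t$, the contribution is $h(p)-h(0)+b\bigl((t+1)\phi(\frac1{t+1})-\phi'(p)\bigr)$. Sum over $t$ and $j$.
\end{proof}

The next lemma collects error terms without losing a factor of $d$ or $\log T$.

\begin{lemma}\label{lem:sum}
Suppose that $S_T\le s$. For every nonnegative function $f$,
\begin{align}
\sum_{t\in\mathcal O}f(n_t)\frac{\phi''(n_t/t)}t&\le\Lambda(s)\sum_{n\ge1}\frac{f(n)}n,\label{eq:sum1}\\
\sum_{t=1}^{T}\frac{\delta_t\lambda(S_t)}t&\le\Lambda(s).\label{eq:sum2}
\end{align}
\end{lemma}

\begin{proof}
Fix $n$, and let $t_1<t_2<\cdots$ be the times in $\mathcal O$ with $n_t=n$. They involve distinct outcomes, so there are at most $s$ of them. At time $t_k$, at least $k$ outcomes have count at least $n$, so $t_k\ge kn$. Therefore $\phi''(n/t_k)/t_k=g(n/t_k)/n\le g(1/k)/n$. Summing over $k$ and $n$ proves \eqref{eq:sum1}.

In \eqref{eq:sum2}, a term with $t\le s$ is at most $\lambda(t)/(2t)=g(1/t)/2$, so these terms total at most $\Lambda(s)/2$. The others total at most
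\[
\lambda(s)\sum_{t>s}\frac{\gamma(t/s)}t\le\lambda(s)\int_1^\infty\frac{\gamma(u)}u\,du=\frac{\lambda(s)}2\le\frac{\Lambda(s)}2.\qedhere
\]
\end{proof}

\section{Regret bounds}\label{sec:regret}

\subsection{Warmup: Lipschitz losses}

We first check that discounting retains the guarantee of add-one smoothing for Lipschitz losses, which need not be separable.

\begin{proposition}\label{prop:lip}
Let $\ell$ be strictly proper and $G$-Lipschitz in a norm in which $\Delta_d$ has diameter $R$. The discounting forecaster satisfies $\Reg_T\le GR(1+\log T+S_T)$.
\end{proposition}

\begin{proof}
Playing $\bar p_t$ in round $t+1$ has regret at most $GR(1+\log T)$ \citep[Proposition 5]{fgm}. The vector $p_{t+1}-\bar p_t$ is $\delta_tS_t/t$ times a difference of two probability vectors. So the additional loss is at most $GR\sum_t\delta_tS_t/t$, and \eqref{eq:sum2} with $g\equiv1$ bounds this by $GRS_T$.
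\end{proof}

\subsection{Tsallis losses and admissible losses}

Let $W(T,s)$ be the largest regret of the discounting forecaster on a sequence with $S_T\le s$. By definition, $V(T,s)\le W(T,s)$.

\begin{theorem}\label{thm:main}
Let $\alpha\in[1,2]$ and $2\le s\le\min\{d,T\}$. Under $\ell_\alpha$, both $V(T,s)$ and $W(T,s)$ are
\[
\Theta\Bigl(s^{2-\alpha}\log\frac Ts+\sum_{k=1}^s k^{1-\alpha}+s\,\frac{s^{1-\alpha}-d^{1-\alpha}}{\alpha-1}\Bigr).
\]
Moreover, if $T\ge d$, both $V(T,d)$ and $W(T,d)$ equal
\[
\frac\alpha2(d-1)d^{1-\alpha}\Bigl[\log\frac Td+O\Bigl(\log\log\frac{eT}d+\min\Bigl\{\frac1{2-\alpha},\,1+\log d\Bigr\}\Bigr)\Bigr].
\]
The hidden constants do not depend on $\alpha$, $s$, $d$ or $T$.
\end{theorem}

Thus $W(T,d)/V(T,d)\to1$ for fixed $\alpha<2$ whenever $T/d\to\infty$. The convergence is uniform over $\alpha\in[1,2]$ whenever $\log T/\log d\to\infty$. The conjectured bound $O(d^{2-\alpha}\log T)$ follows from \eqref{eq:compare}. For the scaled Tsallis loss $(\alpha-1)\ell_\alpha-1$, all regrets are multiplied by $\alpha-1$.

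We derive Theorem~\ref{thm:main} from the following explicit bounds.

\begin{theorem}\label{thm:general}
Let $\ell$ be admissible, $2\le s\le d$, $T\ge1$ and $L=\log\max\{1,T/s\}$. On every sequence with $S_T\le s$, the discounting forecaster satisfies
\begin{equation}\label{eq:upper}
\Reg_T\le\tfrac12\kappa(s)L+I(s)+2\lambda(s)\log(1+L)+17\Lambda(s).
\end{equation}
If $s\le T$, then
\begin{align}
V(T,s)&\ge\kappa(s)\bigl(\tfrac12L-\log(1+L)-2\bigr),\label{eq:low1}\\
V(T,s)&\ge10^{-3}\lambda(k)\log(eT/k)\qquad\text{for all integers }2\le k\le s,\label{eq:low2}\\
V(T,s)&\ge I(s)-\lambda(s).\label{eq:low3}
\end{align}
Each lower bound holds in expectation for a random sequence whose law does not depend on the forecaster.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:upper}, $W(T,s)\le17\rho(T,s)$. By \eqref{eq:low2} with $k=s$ and by \eqref{eq:low3},
\begin{equation}\label{eq:twoterms}
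\lambda(s)(1+L)+I(s)=O(V(T,s)).
\end{equation}
For the first claim it remains to show that $\Lambda(s)=O(V(T,s))$. Put $\nu=\min\{1/(2-\alpha),1+\log s\}\ge1$. Comparing the sum with an integral and using \eqref{eq:compare} gives $\Lambda(s)\le\nu\lambda(s)$. Let $z=se^{1-\nu}\in[1,s]$ and $k=\max\{2,\lceil z\rceil\}$, so that $z\le k\le\min\{2z,s\}$. Then
\[
\lambda(k)\ge e^{-(2-\alpha)(\nu-1)}\lambda(s)\ge\lambda(s)/e,\qquad \log(eT/k)\ge\nu-\log2\ge0.3\nu .
\]
Now \eqref{eq:low2} gives $V(T,s)\ge10^{-4}\Lambda(s)$.

For the second claim, take $s=d$ in \eqref{eq:upper} and \eqref{eq:low1}, and use $I(d)=0$, $\Lambda(d)\le\nu\lambda(d)$ and $\lambda(d)\le2\kappa(d)$.
\end{proof}

\begin{corollary}\label{cor:general}
For every admissible loss and $2\le s\le\min\{d,T\}$,
\[
\frac{W(T,s)}{V(T,s)}=O\Bigl(1+\log\frac{\log(eT)}{\log(eT/s)}\Bigr).
\]
This is $O(1)$ when $T\ge s^2$, and it is always $O(\log\log(es))$. If $\log T/\log d\to\infty$, then both $V(T,d)$ and $W(T,d)$ equal $(\frac12+o(1))\kappa(d)\log T$, uniformly over admissible losses.
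\end{corollary}

\begin{proof}
The bounds $W\le17\rho$ and \eqref{eq:twoterms} hold for all admissible losses. Use $\lambda(1)\le\lambda(2)$, \eqref{eq:low2}, and the fact that $x\log(eT/x)$ increases on $(0,T]$, to get
\[
\Lambda(s)=\sum_{k=1}^s\frac{\lambda(k)}k\le10^3V(T,s)\Bigl(1+\int_1^s\frac{dx}{x\log(eT/x)}\Bigr).
\]
The integral is the logarithm in the statement. The last claim follows from \eqref{eq:compare}, \eqref{eq:upper} and \eqref{eq:low1}.
\end{proof}

The regularized leader of \citet{fgm} with learning rate $\eta=1/\beta$ plays $(c_{j,t}+\beta)/(t+d\beta)$, and \eqref{eq:old} concerns $\beta=1$. A better analysis of that forecaster could not give Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ftrl}
Let $T=d$ and $\beta>0$. For every $\alpha\in[1,2]$, the regularized leader has regret at least $d\min\{1,\beta\}/32$ on a constant sequence. For some $\alpha\in\{1,2\}$, its worst-case regret is $\Omega(\log d)\cdot V(d,d)$.
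\end{proposition}

\begin{proof}
Since $\phi''\ge1$, we have $\ell_\alpha(p,y)\ge(1-p_y)^2/2$. On a constant sequence the best loss is zero. In round $t+1$, we have $1-p_y=(d-1)\beta/(t+d\beta)$, which is at least $1/4$ for $0\le t\le d\beta$. This proves the first claim.

If $\beta\ge d^{-1/2}$, the regret for $\alpha=2$ is therefore $\Omega(\sqrt d)$, while $V(d,d)=O(\log d)$. If $\beta<d^{-1/2}$, the log-loss regret on $1,2,\dots,d$ is $\sum_{t=0}^{d-1}\log(1+\frac t{d\beta})=\Omega(d\log d)$, while $V(d,d)=O(d)$.
\end{proof}

By Jensen's inequality applied to $(1-p_y)^2$, the first claim extends to randomized forecasters with the same mean. For $\beta=1$ this includes the forecaster of \citet{flms2}.

\subsection{Proof of Theorem~\ref{thm:general}}

Under the assumptions of \eqref{eq:upper}, the terms of Proposition~\ref{prop:decomp} obey the following bounds.

\begin{lemma}\label{lem:stab}
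$\mathrm{Stab}\le\frac12\kappa(s)L+6\Lambda(s)$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
$\mathrm{Smooth}\le5\Lambda(s)$.
\end{lemma}

\begin{lemma}\label{lem:disc}
$\mathrm{Disc}\le I(s)+2\lambda(s)\log(1+L)+6\Lambda(s)$.
\end{lemma}

Adding the three bounds gives \eqref{eq:upper}. Lemma~\ref{lem:stab} is proved in Section~\ref{sec:stability}, the other two lemmas in Appendix~\ref{app:upper}, and the lower bounds in Appendix~\ref{app:lower}.

The last two lemmas explain the choice of $\gamma$. The smoothing cost stays bounded in $T$ because $\gamma(u)/u$ is integrable. The discovery cost grows only with $\log(1/\gamma)$, which is doubly logarithmic.

\subsection{Bounded proper losses}

A deterministic forecaster has linear worst-case regret for 0-1 loss. A small perturbation removes this limitation. Fix $\varepsilon\in(0,1/10]$ and let $\tilde p_1=p_1$. After round $t$, draw a fresh $U$ uniformly from $[-1,1]^d$ and play
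\begin{equation}\label{eq:random}
\tilde p_{t+1}=\frac{tp_{t+1}+\xi_t}{\|tp_{t+1}+\xi_t\|_1},\qquad \xi_{j,t}=\varepsilon\sqrt{c_{j,t}}\,U_j .
\end{equation}
The numerator is positive by \eqref{eq:sandwich}. This is a perturbed leader in the sense of \citet{kv}, with the same square-root scaling of the noise as in \citet{dew}.

\begin{theorem}\label{thm:random}
Let $2\le s\le\min\{d,T\}$, and fix a sequence with $S_T\le s$. The forecaster \eqref{eq:random} has both of the following properties.
\begin{enumerate}
\item[(i)] For every admissible loss, $\E\Reg_T$ is at most the right side of \eqref{eq:upper} plus $O(\varepsilon^2\rho(T,s))$.
\item[(ii)] For every measurable proper loss with values in $[-1,1]$, $\E\Reg_T\le6\sqrt{sT}/\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:random}. With $\varepsilon=1/10$, one forecaster attains the minimax rate of each Tsallis loss and the optimal worst-case rate for bounded proper losses.

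\section{Calibeating}\label{sec:calibeat}

Now an external forecast $q_t\in\Delta_d$ is revealed before we choose $p_t$. We assume that its loss is finite, since otherwise it is trivially beaten. A \emph{binning} is a finite partition of $\Delta_d$ in which each bin $B$ has a representative $\tilde x_B\in B$ with positive coordinates. Let $\mathcal T_B=\{t:q_t\in B\}$, and let $\bar p_T(B)$ be the empirical outcome distribution on $\mathcal T_B$. The \emph{deficit} is the amount by which our improvement falls short of the binned calibration score:
\[
\Def=\sum_B|\mathcal T_B|\,D_\psi(\bar p_T(B),\tilde x_B)-\sum_{t=1}^T\bigl(\ell(q_t,y_t)-\ell(p_t,y_t)\bigr).
\]
Let $\Reg_B$ be our regret on $\mathcal T_B$. As in \citet[Section 6]{fgm}, equation \eqref{eq:proper} gives
\begin{equation}\label{eq:deficit}
\Def=\sum_B\Reg_B+\sum_B\sum_{t\in\mathcal T_B}\bigl(\ell(\tilde x_B,y_t)-\ell(q_t,y_t)\bigr).
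\end{equation}
Their Theorem 3 obtains $\Def=O(T^{d/(d+1)}\log T)$ for Tsallis losses, suppressing factors that depend on $d$. We run a separate copy of \eqref{eq:alg} in each bin.

\begin{theorem}\label{thm:calibeat}
Let $\ell$ be admissible.
\begin{enumerate}
\item[(i)] Suppose that the $q_t$ range over the representatives of $N$ bins, where $T\ge Nd$, and put $L=\log\frac T{Nd}$. Both the minimax expected deficit and our worst-case deficit equal
\[
N\bigl[\tfrac12\kappa(d)L+O\bigl(\lambda(d)\log(1+L)+\Lambda(d)\bigr)\bigr].
\]
For $\ell_\alpha$, both are $\Theta\bigl(Nd^{2-\alpha}L+N\sum_{k\le d}k^{1-\alpha}\bigr)$.
\item[(ii)] Suppose that the $q_t$ are arbitrary, $T\ge2$ and $T/\log T\ge(4e)^d$. For a binning that does not depend on $\ell$, our procedure has
\[
\Def=O\bigl(\lambda(d)\,T^{1-1/d}\log^{1/d}T\bigr).
\]
Conversely, fix $d$ and $\ell$. There is $c>0$ such that, for all large $T$, every binning and every procedure have worst-case expected deficit at least $c\,T^{1-1/d}\log^{1/d}T$.
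\end{enumerate}
\end{theorem}

For binary outcomes, part (ii) replaces $T^{2/3}\log T$ by the optimal $\sqrt{T\log T}$. The upper bound rests on two simple observations: the simplex has dimension $d-1$, and \eqref{eq:deficit} needs only a one-sided approximation of the loss. The latter allows a uniform grid even for log loss. The proof is in Appendix~\ref{app:calibeat}.

\section{Proof of Lemma~\ref{lem:stab}}\label{sec:stability}

We split each squared step of the empirical distribution into a variance and a fluctuation. The fluctuations telescope and leave a charge for each outcome that arrives late. While such an outcome is absent, the variance is below its maximum, and this saving pays for the charge. Write $\Lambda=\Lambda(s)$.

\paragraph{Step 1: a quadratic bound.}
Fix $1\le t<T$ and $j\in A_t$, and define $x,x',b$ as in the proof of Proposition~\ref{prop:decomp}. Then $x'-x=(b-x')/t$. Since $\phi''$ is nonincreasing,
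\[
(t+1)D_\phi(x',x)\le\frac{t+1}{2t^2}\,\phi''(\min\{x,x'\})(b-x')^2 .
\]
If $b=0$, the minimum is $x'$. If $b=1$, it is $x=n_t/t$, and monotonicity of $g$ gives
\[
\phi''(x)\le\phi''(x')\frac{x'}x=\phi''(x')\Bigl(1+\frac1{n_t}\Bigr)\frac t{t+1}.
\]
Consequently,
\begin{equation}\label{eq:quad}
(t+1)D_\phi(x',x)\le\frac{\phi''(x')(b-x')^2}{2t}+(1-b)\frac{g(1)x'}{2t^2}+b\,\frac{\phi''(x)}{2t\,c_{j,t}}.
\end{equation}
Summed over $j$ and $t$, the second term is at most $g(1)\pi^2/12\le\Lambda$. The third also sums to at most $\Lambda$, by \eqref{eq:sum1} with $f(n)=1/(2n)$.

\paragraph{Step 2: telescoping the fluctuations.}
Let $F=\phi'-2h$. Its derivative $F'(x)=\phi''(x)-2g(x)=(1-2x)\phi''(x)$ is nonincreasing, so $F$ is concave. For $b\in\{0,1\}$, we have $(b-x')^2=x'(1-x')+(1-2x')(b-x')$. Therefore
\[
\frac{\phi''(x')(b-x')^2}t=\frac{g(x')(1-x')}t+F'(x')(x'-x)\le\frac{g(x')(1-x')}t+F(x')-F(x).
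\]
Put $Q_t=\sum_{j\in A_t}g(\bar p_{j,t})(1-\bar p_{j,t})$. The $k$th distinct outcome enters with frequency $1/\tau_k$. Summing \eqref{eq:quad} thus yields
\begin{equation}\label{eq:tele}
\mathrm{Stab}\le2\Lambda+\frac12\sum_{t=2}^T\frac{Q_t}{t-1}+\frac J2,
\qquad J=\sum_{j\in A_T}F(\bar p_{j,T})-\sum_{k=1}^{S_T}F(1/\tau_k).
\end{equation}

\paragraph{Step 3: the charge for late arrivals.}
By $F\le\phi'$, concavity of $\phi'$, and \eqref{eq:increments},
\[
\sum_{j\in A_T}F(\bar p_{j,T})\le S_T\phi'(1/S_T)\le\sum_{k=1}^{S_T}\phi'(1/k)\le S_T\phi'(1/s)+\Lambda .
\]
Also $\sum_kh(1/\tau_k)\le\sum_kg(1/k)\le\Lambda$. Hence $J\le3\Lambda+\sum_k\bigl(\phi'(1/s)-\phi'(1/\tau_k)\bigr)$.

By \eqref{eq:increments}, the $k$th summand is at most $\sum_{s\le t<\tau_k}g(1/t)/t$. This also holds when $\tau_k\le s$, since the summand is then nonpositive. At most $s-S_t$ indices $k$ have $\tau_k>t$. The terms with $t=s$ contribute at most $g(1/s)\le\Lambda$, so
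\begin{equation}\label{eq:J}
J\le4\Lambda+\sum_{t=s+1}^T\frac{(s-S_t)g(1/t)}{t-1}.
\end{equation}

\paragraph{Step 4: paying with the missing variance.}
For $2\le t\le s$, we have $Q_t\le\sum_{j\in A_t}\bar p_{j,t}\phi''(\bar p_{j,t})\le\lambda(t)$. So $Q_t/(t-1)\le2g(1/t)$, and these terms total at most $2\Lambda$.

For $t>s$, take a supporting line of $g$ at $1/s$:
\begin{equation}\label{eq:tangent}
g(x)\le a_0+a_1x,\qquad a_0s+a_1=\lambda(s).
\end{equation}
Both coefficients are nonnegative because $g$ is positive and nondecreasing. Since $\|\bar p_t\|_2^2\ge1/s$,
\[
Q_t\le a_0(S_t-1)+a_1(1-1/s),\qquad (s-S_t)g(1/t)\le a_0(s-S_t)+a_1s/t .
\]
When we add these bounds, $S_t$ cancels and leaves $\kappa(s)+a_1s/t$. Thus
\[
\sum_{t=s+1}^T\frac{Q_t+(s-S_t)g(1/t)}{t-1}\le\kappa(s)\Bigl(L+\frac1s\Bigr)+a_1\le\kappa(s)L+2\Lambda .
\]
Substituting into \eqref{eq:tele} and \eqref{eq:J} gives
\[
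\mathrm{Stab}\le2\Lambda+\tfrac12\bigl(4\Lambda+2\Lambda+\kappa(s)L+2\Lambda\bigr)=\tfrac12\kappa(s)L+6\Lambda ,
\]
which proves the lemma. \qed

\section{Discussion}\label{sec:discussion}

Within the Tsallis family, not knowing the loss costs only a constant factor, at every dimension and horizon. For long horizons it costs nothing to first order.

Several questions remain. For general admissible losses and $T$ close to $d$, Corollary~\ref{cor:general} leaves a factor of order $\log\log d$, and we do not know whether it is necessary. We have not found exact constants when $T/d$ stays bounded. For nonseparable smooth losses, Proposition~\ref{prop:lip} has an additive $S_T$, which \citet{dew} avoids with a forecaster that does not handle log loss. Finally, the lower bound in Theorem~\ref{thm:calibeat}(ii) concerns calibration scores measured against fixed representatives. Other binned scores may allow other rates.

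\appendix

\section{Proofs for the smoothing and discovery terms}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
In the first sum defining $\mathrm{Smooth}$, the coordinates in $A_t$ contribute at most zero by \eqref{eq:sandwich}. The other coordinates are each at most $1/S_t$ and have total mass at most $\delta_tS_t/t$. Since $h(x)\le xg(x)$, they contribute at most $\delta_t\lambda(S_t)/t$. By \eqref{eq:sum2}, the first sum is at most $\Lambda(s)$.

By \eqref{eq:sandwich} and $\phi''(x/2)\le2\phi''(x)$, term $t$ of the second sum is at most $2\delta_t\phi''(n_t/t)/t$. If $n_t\le t/S_t$, then $\delta_t\le\gamma(n_t)$. Since
\[
\sum_{n\ge1}\frac{\gamma(n)}n\le\frac12+\int_1^\infty\frac{\gamma(u)}u\,du=1,
\]
these terms total at most $2\Lambda(s)$ by \eqref{eq:sum1}. If $n_t>t/S_t$, then $\phi''(n_t/t)\le\lambda(S_t)$, and these terms total at most $2\Lambda(s)$ by \eqref{eq:sum2}.
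\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Convexity gives $d\,h(1/d)\le h(1)=\phi'(1)$, so $\ell(p_1,y_1)\le\phi'(1)-\phi'(1/d)$.

Fix $2\le k\le S_T$, and write $\tau=\tau_k$ and $\delta=\delta_{\tau-1}\ge\gamma(2\tau/k)$. The new outcome receives probability
\[
\frac{\delta(k-1)}{d(\tau-1)}\ge\frac\delta2\cdot\frac k{d\tau}.
\]
Since $\tau\phi(1/\tau)\le\phi'(1/\tau)$, term $k$ of $\mathrm{Disc}$ is at most
\[
\int_{k/(d\tau)}^{1/\tau}\frac{g(x)}x\,dx+g(1/\tau)\log\frac2\delta
\le\phi'(1/k)-\phi'(1/d)+g(1/\tau)\log\frac2\delta .
\]
Here we scaled the integration variable by $\tau/k\ge1$ and used monotonicity of $g$.

Let $\sigma=\min\{\tau,s\}\ge k$. The inequality $\log(1+u+v)\le\log(1+u)+v$ for $u,v\ge0$ gives
\[
\log\frac2\delta\le\log4+2\log\Bigl(1+\log\frac{2\tau}k\Bigr)\le\log16+2\log\frac\sigma k+2\log\Bigl(1+\log\frac\tau\sigma\Bigr).
\]
We multiply these three terms by $g(1/\tau)$. For the first, use $g(1/\tau)\le g(1/k)$. For the second, use
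\[
g(1/\tau)\log(\sigma/k)\le\phi'(1/k)-\phi'(1/\sigma)\le\phi'(1/k)-\phi'(1/s).
\]
The third vanishes unless $\tau>s$, in which case $g(1/\tau)\le g(1/s)$ and $\log(\tau/\sigma)\le L$. Term $k$ is therefore at most
\[
\frac{I(s)}s+3\bigl(\phi'(1/k)-\phi'(1/s)\bigr)+3g(1/k)+2g(1/s)\log(1+L).
\]
This expression is nonnegative for all $k\le s$, and at $k=1$ it bounds $\ell(p_1,y_1)$. Sum over $k\le s$ and apply \eqref{eq:increments}.
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

\begin{lemma}\label{lem:urn}
Let $2\le k\le d$ and $M\ge1$. Draw $y_{t+1}$ from the distribution $P_t$ on $[k]$ given by $P_{j,t}=(c_{j,t}+M)/(t+kM)$. Every forecaster satisfies
\[
\E\Reg_T\ge\frac{\theta\,\kappa(k)}2\sum_{t=1}^T\frac t{(t+kM)^2},\qquad\theta=\frac M{M+1}\Bigl(1-\frac1{\sqrt M}\Bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:proper}, the expected loss in round $t+1$ is at least $-\E\psi(P_t)$. The vector $P_T$ is a convex combination of $\bar p_T$ and the uniform distribution on $[k]$. The latter minimizes $\psi$ among distributions on $[k]$, so $\psi(P_T)\le\psi(\bar p_T)$. The process $P_t$ is a martingale with increments $(\e_{y_t}-P_{t-1})/(t+kM)$. Hence
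\begin{equation}\label{eq:mart}
\E\Reg_T\ge\sum_{t=0}^{T-1}\E[\psi(P_T)-\psi(P_t)]=\sum_{t=1}^Tt\sum_{j=1}^k\E D_\phi(P_{j,t},P_{j,t-1}).
\end{equation}

Write $X=P_{j,t-1}$. Since $P_{j,t}\le(1+1/M)X$, we have $\phi''\ge\frac M{M+1}\phi''(X)$ between $X$ and $P_{j,t}$. It follows that
\[
\E D_\phi(P_{j,t},X)\ge\frac M{M+1}\cdot\frac{\E[g(X)(1-X)]}{2(t+kM)^2}.
\]
We have $\E X=1/k$. Summing the variances of the increments gives
\[
\operatorname{Var}X\le\frac1k\sum_{i\ge1}\frac1{(i+kM)^2}\le\frac1{k^2M}.
\]
Thus $\E(1-kX)_+=\frac12\E|1-kX|\le1/(2\sqrt M)$. Concavity and monotonicity give $g(X)\ge g(1/k)\min\{1,kX\}$, so
\[
\E[g(X)(1-X)]\ge g(1/k)\Bigl(1-\frac1k-\frac1{2\sqrt M}\Bigr)\ge\frac{\kappa(k)}k\Bigl(1-\frac1{\sqrt M}\Bigr).
\]
Substitute these bounds into \eqref{eq:mart}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low1}]
Take $k=s$ and $M=(1+L)^2$. Then $0\le\theta\le1$ and $\theta\ge1-2/(1+L)$, so $\theta L\ge L-2$. Also,
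\begin{align*}
\sum_{t=1}^T\frac t{(t+sM)^2}&=\sum_{t=1}^T\Bigl(\frac1{t+sM}-\frac{sM}{(t+sM)^2}\Bigr)\\
&\ge\log\frac{T+sM+1}{sM+1}-1\ge L-2\log(1+L)-2 .
\end{align*}
Lemma~\ref{lem:urn} now gives the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low2}]
Take $M=4$, so that $\theta=2/5$. Splitting the sum at $t=k$ gives
\begin{align*}
\sum_{t=1}^T\frac t{(t+4k)^2}&\ge\frac1{25}\Bigl(\frac{k+1}{2k}+\log\frac{T+1}{k+1}\Bigr)\\
&\ge\frac1{25}\Bigl(\frac12-\frac1{2k}+\log\frac Tk\Bigr)\ge\frac{\log(eT/k)}{100}.
\end{align*}
Apply Lemma~\ref{lem:urn} with $\kappa(k)\ge\lambda(k)/2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low3}]
Draw $y_1,\dots,y_s$ independently and uniformly from $[d]$. For $t\ge s$, draw $y_{t+1}$ from $\bar p_t$. Then $S_T\le s$ and $(\bar p_t)_{t\ge s}$ is a martingale, so $\E\psi(\bar p_t)\le\E\psi(\bar p_T)$ for $s\le t\le T$. By convexity, $\psi(\bar p_T)\ge s\phi(1/s)$. Hence \eqref{eq:proper} gives
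\[
\E\Reg_T\ge T\,\E\psi(\bar p_T)-s\,\psi(\one/d)-\sum_{t=s}^{T-1}\E\psi(\bar p_t)\ge s\bigl(s\phi(1/s)-d\phi(1/d)\bigr).
\]
Since $k\phi(1/k)=\phi'(1/k)-kh(1/k)$, the right side is at least $I(s)-s^2h(1/s)\ge I(s)-\lambda(s)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

\subsection{Admissible losses}

Fix $t$ and write $p=p_{t+1}$. Put $\zeta_j=\xi_{j,t}/(tp_j)$ and $\bar\zeta=\sum_j\xi_{j,t}/t$. Then
\[
\tilde p_{j,t+1}=p_j(1+v_j),\qquad v_j=\frac{\zeta_j-\bar\zeta}{1+\bar\zeta}=\zeta_j-\bar\zeta-v_j\bar\zeta .
\]
The variables $\zeta_j$ and $\bar\zeta$ have mean zero. By \eqref{eq:sandwich}, $|\zeta_j|\le2\varepsilon/\sqrt{c_{j,t}}$ for $j\in A_t$, and $\zeta_j=0$ otherwise. Also $|\bar\zeta|\le\varepsilon$, and independence gives $\E\bar\zeta^2\le\varepsilon^2/t$. Let $m_j=c_{j,t}$ for $j\in A_t$ and $m_j=t$ otherwise. Using Cauchy--Schwarz for the last bound, we obtain
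\[
|v_j|\le\tfrac13,\qquad\E v_j^2=O(\varepsilon^2/m_j),\qquad|\E v_j|=|\E v_j\bar\zeta|=O(\varepsilon^2/m_j).
\]

Monotonicity of $g$ and of $g(x)/x$ gives $|g(x(1+u))-g(x)|\le|u|g(x)$ whenever both arguments lie in $(0,1]$. Integrating, for $|v|\le1/3$,
\begin{align*}
\phi'(x(1+v))-\phi'(x)&=g(x)\bigl(v+O(v^2)\bigr),\\
h(x(1+v))-h(x)&=xg(x)\bigl(v+O(v^2)\bigr).
\end{align*}
By \eqref{eq:loss}, the perturbation raises the expected loss on $y=y_{t+1}$ by at most $O(\varepsilon^2)$ times
\[
\frac{g(p_y)}{m_y}+\sum_{j=1}^d\frac{p_jg(p_j)}{m_j}\le\one\{t\in\mathcal O\}\frac{\phi''(n_t/t)}t+\frac{3\lambda(S_t)}t .
\]
For seen outcomes we used \eqref{eq:sandwich} and Jensen's inequality in the form $\sum_{j\in A_t}g(\bar p_{j,t})\le\lambda(S_t)$. For unseen outcomes we used $g\le g(1)\le\lambda(S_t)$.

For $t\le s$, the right side is at most $4\lambda(t)/t$, and these terms total at most $4\Lambda(s)$. For $t>s$, the second term totals at most $3\lambda(s)L$. By \eqref{eq:tangent}, the first is at most $a_0/n_t+a_1/t$ when $t\in\mathcal O$. Since
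\[
\sum_{t\in\mathcal O}\frac1{n_t}\le\sum_{j\in A_T}(1+\log c_{j,T})\le S_T\log\frac{eT}{S_T}\le s(1+L),
\]
the first term totals at most $\lambda(s)(1+L)$. The whole sum is $O(\rho(T,s))$, which proves (i).

\subsection{Bounded losses}

The expected regret is unchanged if the same $U$ is used in every round, so we assume this. Write $\ell(p)\in[-1,1]^d$ for the vector of losses of $p$. Put $\mu_t=\delta_tS_t$ and $o_t=(\mu_t/d)\one-\delta_t\one_{A_t}$, with $\mu_0=0$ and $o_0=0$. For $t\ge2$, the forecast $\tilde p_t$ is the normalization of $c_{t-1}+o_{t-1}+\xi_{t-1}$. For $t\ge1$, let $r_t$ be the normalization of the nonnegative vector
\[
Z_t=c_t+w_t,\qquad w_t=o_{t-1}+\xi_t,
\]
and set $Z_0=w_0=0$.

We first compare $\tilde p_t$ with $r_t$. Let $n=c_{y_t,t}$, and suppose that $n\ge2$. The two unnormalized vectors have independent coordinates and differ only in coordinate $y_t$. After a common shift, that coordinate is uniform on $[-\varepsilon\sqrt{n-1},\varepsilon\sqrt{n-1}]$ in one vector and on $[1-\varepsilon\sqrt n,1+\varepsilon\sqrt n]$ in the other. The intervals overlap in length at least $2\varepsilon\sqrt{n-1}-1$. So the total variation distance is at most $(1+2\varepsilon)/(2\varepsilon\sqrt n)\le1/(\varepsilon\sqrt n)$. The last bound is trivial for $n=1$. Hence
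\[
\sum_{t=1}^T\E[\ell(\tilde p_t,y_t)-\ell(r_t,y_t)]\le\frac4\varepsilon\sum_j\sqrt{c_{j,T}}\le\frac{4\sqrt{sT}}\varepsilon .
\]

By properness, $r_t$ minimizes $\langle Z_t,\ell(\cdot)\rangle$. Induction on $T$, as in the Be The Leader lemma \citep[Lemma 3.1]{cbl}, gives $\sum_t\langle Z_t-Z_{t-1},\ell(r_t)\rangle\le\langle Z_T,\ell(p)\rangle$ for every $p$. Taking $p=\bar p_T$ yields
\[
\sum_{t=1}^T\bigl(\ell(r_t,y_t)-\ell(\bar p_T,y_t)\bigr)\le2\sum_{t=1}^T\|w_t-w_{t-1}\|_1 .
\]
The sequence $\xi_t$ has $\ell_1$ path length at most $\varepsilon\sum_j\sqrt{c_{j,T}}\le\varepsilon\sqrt{sT}$.

It remains to bound the path length of $o_t$. If $y_t$ is old, then $\delta_t\le\delta_{t-1}$. If $y_t$ is new and $t\ge2$, then
\[
\frac t{S_t}\le\frac{t-1}{S_{t-1}}\le\Bigl(1+\frac1{S_{t-1}}\Bigr)\frac t{S_t}.
\]
As $\gamma$ is $1$-Lipschitz in $\log u$, this gives $0\le\delta_t-\delta_{t-1}\le1/S_{t-1}$. Thus the nonnegative sequence $\mu_t$ increases only at new outcomes, by at most $3/2$ each time. Its total variation is therefore at most $3s$. In each round all coordinates of $\delta_t\one_{A_t}$ move in the same direction, so $\|o_t-o_{t-1}\|_1\le2|\mu_t-\mu_{t-1}|$. The path length of $o_t$ is at most $6s$.

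Altogether, $\E\Reg_T\le(4/\varepsilon+2\varepsilon)\sqrt{sT}+12s\le6\sqrt{sT}/\varepsilon$, which proves (ii). \qed

\section{Proofs for Calibeating}\label{app:calibeat}

\begin{proof}[Proof of Theorem~\ref{thm:calibeat}(i)]
Here \eqref{eq:deficit} reduces to $\Def=\sum_B\Reg_B$. Let $f(u)=\frac12\kappa(d)u+2\lambda(d)\log(1+u)+17\Lambda(d)$, which is increasing and concave. By \eqref{eq:upper} with $s=d$ and Jensen's inequality,
\[
\Def\le\sum_Bf\bigl(\log(1+|\mathcal T_B|/d)\bigr)\le Nf\Bigl(\log\Bigl(1+\frac T{Nd}\Bigr)\Bigr)\le Nf(L+1).
\]
This proves both upper bounds.

For the lower bounds, split the rounds into $N$ blocks of lengths $\lfloor T/N\rfloor$ or $\lceil T/N\rceil$. Each length is at least $d$ and within a factor two of $T/N$. Use a different representative as the external forecast in each block, and draw the blocks independently from a hard distribution of Theorem~\ref{thm:general}. Conditional on earlier blocks, the procedure is a forecaster for the current block, so the lower bounds on expected regret add. The first claim follows from \eqref{eq:low1}. The second follows from \eqref{eq:low2}, with the two choices of $k$ made in the proof of Theorem~\ref{thm:main}.
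\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calibeat}(ii), upper bound]
Let $K=\lfloor(T/\log T)^{1/d}/(4e)\rfloor\ge1$. The representatives are the points of $\Delta_d$ whose coordinates are positive multiples of $1/((K+1)d)$. Their number is
\[
N=\binom{(K+1)d-1}{d-1}\le(2e(K+1))^{d-1}\le(T/\log T)^{1-1/d}.
\]
For any $q\in\Delta_d$, the integers $\lfloor Kdq_j\rfloor+1$ sum to at most $(K+1)d$. Increasing one of them as needed produces a representative $x$ with $x_j\ge\frac K{K+1}q_j$ for all $j$. Assign $q$ to this representative, except that each representative is assigned to itself.

For such a pair, $\sum_j(x_j-q_j)_+=\sum_j(q_j-x_j)_+\le1/(K+1)$. So \eqref{eq:loss} and $g\le g(1)$ give
\[
\ell(x,y)-\ell(q,y)\le g(1)\log\Bigl(1+\frac1K\Bigr)+\frac{g(1)}{K+1}\le\frac{2g(1)}K .
\]
Since $T\ge d$, each bin has regret $O(\lambda(d)\log T)$ by \eqref{eq:upper} and \eqref{eq:compare}. By \eqref{eq:deficit}, the deficit is $O\bigl(\lambda(d)(N\log T+T/K)\bigr)$, which is the claimed bound.
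\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calibeat}(ii), lower bound]
In this proof, constants may depend on $d$ and $\ell$, and $T$ is large. Put $N_0=\lceil(T/\log T)^{1-1/d}\rceil$. If there are at least $N_0$ bins, apply part (i) to $N_0$ of the representatives. The expected deficit is $\Omega(N_0\log T)$, as required.

Otherwise, comparing $(d-1)$-dimensional volumes gives a point $q\in\Delta_d$, with all $q_j\ge1/(2d)$, whose Euclidean distance from every representative is
\[
\Omega\bigl(N_0^{-1/(d-1)}\bigr)=\Omega\bigl((\log T/T)^{1/d}\bigr).
\]
Let $x$ represent the bin of $q$. Put $v_y=\ell(x,y)-\ell(q,y)$ and $v^*=\max_yv_y$. By \eqref{eq:proper} and $\phi''\ge g(1)$,
\[
\langle q,v\rangle\ge0,\qquad\langle q-x,v\rangle=D_\psi(q,x)+D_\psi(x,q)\ge g(1)\|q-x\|_2^2 .
\]
The first inequality gives $\sum_yq_y(v^*-v_y)\le v^*$, so $0\le v^*-v_y\le2dv^*$ for every $y$. Hence
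\[
\langle q-x,v\rangle=\langle q-x,v-v^*\one\rangle\le2d^{3/2}v^*\|q-x\|_2 .
\]
It follows that $v^*=\Omega((\log T/T)^{1/d})$.

Now let $q_t=q$ in every round, and let every outcome be the same maximizer of $v_y$. The best fixed forecast has zero loss, so every procedure has nonnegative regret. By \eqref{eq:deficit}, $\Def\ge Tv^*=\Omega(T^{1-1/d}\log^{1/d}T)$.
\end{proof}

\end{document}
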